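\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[top=3cm,bottom=3.5cm,left=2.5cm,right=2.5cm]{geometry}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\begin{document}

\begin{center}
{\Large\textbf{Exponentially accurate Edgeworth expansion for drift estimation of the fractional Ornstein-Uhlenbeck process of the second kind}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the least squares estimator of the drift $\alpha>0$ of a fractional Ornstein-Uhlenbeck process of the second kind observed on $[0,T]$. For Hurst parameters $H>\frac12$, Balde, Belfadli and Es-Sebaiy bounded its Kolmogorov distance to the normal law by $C/\sqrt T$. For every $H\in(0,1)$ we prove that the Edgeworth expansion with $m$ correction terms has total variation error at most $(C(m+1)/T)^{(m+1)/2}$, with one constant $C$ for all $m\ge0$ and $T\ge1$. The dependence on $m$ is optimal, and taking $m$ proportional to $T$ makes the error exponentially small. We also approximate the tails of the estimator with \emph{relative} error $O(1/\sqrt T)$, uniformly over bounded sets of thresholds. Both results come from an asymptotic formula for a Fredholm determinant with exponentially small remainder.
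\end{abstract}

\section{Introduction}

Let $B^H$ be a fractional Brownian motion with Hurst parameter $H\in(0,1)$, and put $a_t=He^{t/H}$ and $Y_t=\int_0^te^{-s}dB^H_{a_s}$. The fractional Ornstein-Uhlenbeck process (fOU) of the second kind \cite{KS} solves
\[
dX_t=-\alpha X_t\,dt+dY_t,\qquad X_0=0,
\]
where $\alpha>0$. The least squares estimator (LSE) of $\alpha$, in the sense of \cite{HN}, is
\begin{equation}\label{LSE}
\widetilde\alpha_T=\alpha-\frac{\int_0^TX_t\,dY_t}{\int_0^TX_t^2\,dt}.
\end{equation}
The numerator is a Skorohod integral. It equals a double Wiener integral, and this is how we read it when $H<\frac12$ (see Section 3). We write
\begin{equation}\label{f}
f(\lambda)=\frac{H^{2H-1}\Gamma(2H+1)\sin(\pi H)}{\alpha^2+\lambda^2}\left|\frac{\Gamma(1-H+iH\lambda)}{\Gamma(\frac12+iH\lambda)}\right|^2,\qquad \mu_k=\frac1{2\pi}\int_\R f(\lambda)^kd\lambda,
\end{equation}
\[
\rho=\mu_1,\qquad \sigma=\frac{\alpha\sqrt{2\mu_2}}{\rho},\qquad F_T=\frac{\sqrt T}{\sigma}(\alpha-\widetilde\alpha_T).
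\]

For $H>\frac12$ the LSE is consistent and asymptotically normal \cite{AM}. In the same range Balde, Belfadli and Es-Sebaiy \cite{BBE} proved, using \cite{KP}, that for large $T$
\begin{equation}\label{old}
\sup_{z\in\R}|P(F_T\le z)-P(Z\le z)|\le\frac C{\sqrt T},
\end{equation}
where $Z$ is standard normal. They express the asymptotic standard deviation $\sigma$ by a triple integral. We know of no sharper approximation for this estimator in the literature.

Our aim is to find how accurate a corrected normal approximation can be. Let $\varphi$ be the standard normal density. We construct explicit polynomials $q_0=1,q_1,q_2,\dots$ and prove that, for every $H\in(0,1)$, all integers $m\ge0$ and all $T\ge1$,
\begin{equation}\label{new}
\sup_{B\ \mathrm{Borel}}\left|P(F_T\in B)-\int_B\varphi(z)\sum_{k=0}^m\frac{q_k(z)}{T^{k/2}}\,dz\right|\le\left(\frac{C(m+1)}T\right)^{\frac{m+1}2},
\end{equation}
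where $C$ depends only on $\alpha$ and $H$. The case $m=0$ contains \eqref{old}. With $m$ a small multiple of $T$, the error is $O(e^{-cT})$. For every $m$ the right side of \eqref{new} is optimal up to the value of $C$, even in Kolmogorov distance. Outside an exceptional set of parameters we also show that the series diverges and that no truncation has error below $e^{-CT}$. These statements form Theorem \ref{main}.

The lower bounds need precise tail estimates, which improve \eqref{old} in a second way. Theorem \ref{tail} approximates the tails of $F_T$ at $z$ with relative error $O(1/\sqrt T)$, uniformly for $|z|$ up to any multiple of $\sqrt T$. This range contains a transition point, where the tail probability gains a factor $T^{1/4}$.

We now place these results among earlier ones. Further Kolmogorov bounds for the LSE and for related ratios are in \cite{BBE2,E}. Berry-Ess\'een bounds for moment estimators of the fOU of the second kind are in \cite{DEKN,EC}. For the fOU of the first kind, Jiang and Zhou \cite{JZ} gave a nonuniform Berry-Ess\'een bound, and Tudor and Yoshida \cite{TY} gave an asymptotic expansion of fixed order for the drift estimator. Edgeworth expansions of any fixed order hold on a Wiener chaos \cite{MPS} and on sums of chaoses \cite{Man}, but $F_T$ is a ratio, and here the order is allowed to grow with $T$. The closest results to Theorem \ref{tail} are the sharp large deviations, at a fixed threshold, for the maximum likelihood estimator of the classical process \cite{BR} and of the fOU of the first kind \cite{BCS}. They rest on closed formulas for a Laplace transform, which we do not have for $H\neq\frac12$. For stationary Gaussian quadratic forms see \cite{BGL}.

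Several of our tools are classical. The treatment of a ratio through the Laplace transform of a quadratic form follows Daniels \cite{Dan}. Uniform saddle point approximations near a pole or a branch point go back to \cite{Ble,LR}. Cauchy estimates followed by optimal truncation are standard in asymptotic analysis. The main additional ingredient is Lemma \ref{lemdet}, a form of Kac's determinant formula \cite{Kac} for the nonstationary process $X$, with an exponentially small remainder on a large domain.

Section 2 collects facts on the model and on Gaussian quadratic forms. Section 3 contains three lemmas and then the two theorems.

\section{Preliminaries}

We write $\overline\Phi(y)=P(Z>y)$. The letters $C,c$ denote positive constants whose values may vary. They depend on $\alpha$, $H$ and any compact set that has been fixed, but never on $m$ or $T$. Logarithms and square roots are principal branches.

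The process $U_t=e^{-t}B^H_{a_t}$, $t\in\R$, is stationary with covariance
\[
r_U(t)=\tfrac12H^{2H}\Big(e^{-|t|}+e^{|t|}\big[1-(1-e^{-|t|/H})^{2H}\big]\Big),
\]
and integration by parts gives $Y_t=U_t-U_0+\int_0^tU_s\,ds$. Define the stationary processes
\[
S_t=U_t+(1-\alpha)\int_0^\infty e^{-\alpha u}U_{t-u}\,du,\qquad
\check S_t=-U_t+(1+\alpha)\int_0^\infty e^{-\alpha u}U_{t+u}\,du .
\]
Then $dS=-\alpha S\,dt+dY$, $d\check S=\alpha\check S\,dt-dY$ and $X_t=S_t-e^{-\alpha t}S_0$. The two filters have transfer functions $(1+i\lambda)/(\alpha\pm i\lambda)$, so $S$ and $\check S$ have the same covariance $r$. The substitution $y=e^{-t/H}$ and analytic continuation of the Beta integral give
\[
\int_\R e^{-i\lambda t}r_U(t)\,dt=-H^{2H+1}\,\Re\,\beta(iH\lambda-H,2H+1).
\]
By the reflection formula, the Fourier transform of $r$ is therefore the function $f$ in \eqref{f}. In particular $r(0)=\rho$, and $f(\lambda)\asymp(1+|\lambda|)^{-1-2H}$ by Stirling's formula.

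Fix $0<\gamma<\min(\alpha,1,\frac1H-1)$ and let $K(t,u)=E(X_tX_u)$. Since $0\le1-(1-y)^{2H}\le2y$ on $[0,1]$, we have $r_U(t)=O(e^{-\gamma|t|})$. Hence
\begin{equation}\label{cov}
|r(t)|\le Ce^{-\gamma|t|},\qquad |K(t,u)-r(t-u)|\le Ce^{-\gamma(t+u)}\quad(t,u\ge0).
\end{equation}
We will use the identity
\begin{equation}\label{cyc}
\int_{[0,\infty)^k}r(t_1)r(t_2-t_1)\cdots r(t_k-t_{k-1})r(t_k)\,dt_1\cdots dt_k=\frac{\mu_{k+1}}{k+1}.
\end{equation}
Indeed, the integral over $\R^k$ is $\mu_{k+1}$. Split it according to which of $0,t_1,\dots,t_k$ is smallest. The $k+1$ parts are equal, by translation and cyclic invariance.

For $s\in\C\setminus(-\infty,-1/\|f\|_\infty]$ put
\[
\ell(s)=\frac1{2\pi}\int_\R\log(1+sf(\lambda))\,d\lambda,\qquad k_s(t)=\frac1{2\pi}\int_\R e^{i\lambda t}\log(1+sf(\lambda))\,d\lambda .
\]
Then $\ell(s)/s=\sum_{k\ge0}(-s)^k\mu_{k+1}/(k+1)$ for $|s|<1/\|f\|_\infty$. On $(-1/\|f\|_\infty,\infty)$ the function $\ell$ is increasing and strictly concave, with $\ell(\infty)=\infty$ and $\ell'(\infty)=0$. Also $\ell'\to\infty$ at the left endpoint, because $f$ is smooth at its maximum. So $-\ell\ell'$ decreases from $\infty$ to $0$ on $(-1/\|f\|_\infty,0]$, and there is a unique $s_*<0$ with $\ell(s_*)\ell'(s_*)=-2\alpha\rho$. Set
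\[
x_*=-\frac{\ell(s_*)}2=\frac{\alpha\rho}{\ell'(s_*)}\in(0,\alpha).
\]
Since $\ell(s_*)>-2\alpha$, we can fix $s_0\in(-1/\|f\|_\infty,s_*)$ with $\ell(s_0)>-2\alpha$. On $\Omega=\C\setminus(-\infty,s_0]$ define
\[
D(s)=\int_0^\infty\big(t\,k_s(t)^2-2e^{-\alpha t}k_s(t)\big)dt+\log\Big(1+\frac{\ell(s)}{2\alpha}\Big).
\]
This function is analytic. Indeed $s\mapsto\log(1+sf)$ is analytic with values in the Sobolev space $W^{1,2}(\R)$, and $\ell(s)$ is real only for real $s$. The same observation gives $k_s\in L^1(\R)$.

Let $\mathcal H$ be the Gaussian space of $B^H$, with the inner product of $L^2(P)$. Put
\[
A_T=\int_0^TX_t\otimes X_t\,dt,\qquad \check A_T=\int_0^T\check S_t\otimes\check S_t\,dt .
\]
These are nonnegative trace class operators on $\mathcal H$. For real $x$, let $\nu_j$ be the eigenvalues of $B_{T,x}=2xA_T+X_T\otimes X_T$. The corresponding normalized eigenvectors $Z_j$ are independent standard normal variables, and
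\begin{equation}\label{Q}
Q_x:=x\int_0^TX_t^2dt+\frac{X_T^2}2=\frac12\sum_j\nu_jZ_j^2,\qquad Ee^{\theta Q_x}=\prod_j(1-\theta\nu_j)^{-1/2},
\end{equation}
the last formula being valid when $\nu_j\Re\theta<1$ for all $j$.

Let $\mathcal W_T$ and $\mathcal W$ be the operators with kernel $r(t-u)$ on $L^2(0,T)$ and $L^2(0,\infty)$. Their norms are at most $\|f\|_\infty$. If $\mathcal U_Tg=\int_0^Tg(t)\check S_t\,dt$, then $\check A_T=\mathcal U_T\mathcal U_T^*$ and $\mathcal W_T=\mathcal U_T^*\mathcal U_T$. The following classical result applies to our $r$.

\begin{proposition}[\cite{Kac}]\label{kac}
Let $r$ be real, even and continuous, with $\int_\R(1+|t|)|r(t)|dt<\infty$ and integrable Fourier transform $f$. For all sufficiently small real $s$,
\[
\lim_{T\to\infty}\big[\log\det(1+s\mathcal W_T)-T\ell(s)\big]=\int_0^\infty t\,k_s(t)^2dt .
\]
\end{proposition}

\section{Edgeworth and Berry-Ess\'een bounds for the LSE}

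Let $I_1,I_2$ be the Wiener integrals with respect to $Y$. We have $X_t=I_1(g_t)$ with $g_t(u)=e^{-\alpha(t-u)}1_{[0,t]}(u)$. The numerator in \eqref{LSE} is $I_2$ of the kernel
\[
\tfrac12e^{-\alpha|u-v|}1_{[0,T]^2}(u,v)=\tfrac12g_T(u)g_T(v)+\alpha\int_0^Tg_t(u)g_t(v)\,dt .
\]
By the product formula it equals $Q_\alpha-\kappa_T$, where $\kappa_T=EQ_\alpha$. Therefore
\begin{equation}\label{event}
\{\widetilde\alpha_T\le x\}=\{Q_x\ge\kappa_T\}.
\end{equation}
Since $K(t,t)=\rho-2e^{-\alpha t}r(t)+e^{-2\alpha t}\rho$,
\begin{equation}\label{kappa}
\kappa_T=\alpha\rho T+\kappa+O(e^{-\gamma T}),\qquad \kappa=\rho-2\alpha\int_0^\infty e^{-\alpha t}r(t)\,dt .
\end{equation}

The initial condition may push $\|A_T\|$ above $\|f\|_\infty$. The first lemma shows that it never does so by enough to matter.

\begin{lemma}\label{lemop}
Let $W_t=X_t+\check S_t$. For all $T\ge 0$,
\begin{equation}\label{rank2}
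A_T=\check A_T+\frac1{2\alpha}\big(\check S_0\otimes\check S_0-W_T\otimes W_T\big),
\end{equation}
and $\|A_T\|\le1/|s_0|$.
\end{lemma}

\begin{proof}
We have $W_0=\check S_0$ and $W_t'=\alpha(\check S_t-X_t)$. So for $\psi\in\mathcal H$,
\[
\frac d{dt}\langle W_t,\psi\rangle^2=2\alpha\big(\langle\check S_t,\psi\rangle^2-\langle X_t,\psi\rangle^2\big),
\]
and \eqref{rank2} follows by integration. The operators $\check A_T$ increase strongly to an operator $\check A$ of norm at most $\|f\|_\infty$. The Neumann series and \eqref{cyc} give
\begin{equation}\label{res}
\langle(1+s\check A)^{-1}\check S_0,\check S_0\rangle=\ell(s)/s,\qquad|s|<1/\|f\|_\infty .
\end{equation}
The operator $1+s_0\check A$ is positive and invertible. By \eqref{res}, its rank one perturbation $1+s_0\check A+\frac{s_0}{2\alpha}\check S_0\otimes\check S_0$ is nonnegative as soon as $1+\ell(s_0)/(2\alpha)\ge0$, which holds by the choice of $s_0$. By \eqref{rank2} and $s_0<0$, the operator $1+s_0A_T$ is at least as large.
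\end{proof}

Thus the functions
\[
R_T(s)=\langle(1+sA_T)^{-1}X_T,X_T\rangle,\qquad L_T(s)=\Tr\log(1+sA_T)
\]
are analytic on $\Omega$, and $R_T$ is bounded on compact subsets of $\Omega$, uniformly in $T$.

\begin{lemma}\label{lemdet}
On each compact subset of $\Omega$,
\[
R_T(s)=\frac{\ell(s)}s+O(e^{-cT}),\qquad L_T(s)=T\ell(s)+D(s)+O(|s|e^{-cT}).
\]
\end{lemma}

\begin{proof}
Extend $K(t,u)$ by $0$ when $t\wedge u<0$. By \eqref{cov}, for all real $t,u$,
\[
|K(t,u)|\le Ce^{-\gamma|t-u|},\qquad|K(t,u)-r(t-u)|\le Ce^{-\gamma|t-u|-2\gamma(t\wedge u)^+}.
\]
With $t_0=t_{k+1}=T$, identity \eqref{cyc} gives
\[
\langle A_T^kX_T,X_T\rangle-\frac{\mu_{k+1}}{k+1}=\int_{(-\infty,T]^k}\Big(\prod_{j=0}^kK(t_j,t_{j+1})-\prod_{j=0}^kr(t_j-t_{j+1})\Big)dt_1\cdots dt_k .
\]
Put $\Sigma=\sum_j|t_{j+1}-t_j|$ and $t_*=\min_jt_j$, so that $\Sigma\ge2(T-t_*)$. Changing one factor at a time, we bound the integrand by
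\[
(k+1)C^{k+1}e^{-\gamma\Sigma-2\gamma t_*^+}\le(k+1)C^{k+1}e^{-\gamma\Sigma/2}e^{-\gamma T}.
\]
The integral is therefore at most $C^{k+1}e^{-\gamma T}$. Summing the Neumann series, we get $R_T(s)-\ell(s)/s=O(e^{-\gamma T})$ on a disc around $0$. This difference is also uniformly bounded on compact subsets of the connected set $\Omega$. Hadamard's three circles theorem, applied along finitely many chains of discs, gives the first assertion.

The map $T\mapsto A_T$ is $C^1$ in trace norm, so $\partial_TL_T(s)=sR_T(s)$. Hence the second assertion holds with the analytic function $\int_0^\infty(sR_t(s)-\ell(s))dt$ in place of $D(s)$. It remains to identify this function with $D$, and we may take $s>0$ small.

Let $\mathcal G_T=(1+s\check A_T)^{-1}$. By \eqref{rank2},
\begin{equation}\label{2by2}
\frac{\det(1+sA_T)}{\det(1+s\mathcal W_T)}=\Big(1+\frac s{2\alpha}\langle\mathcal G_T\check S_0,\check S_0\rangle\Big)\Big(1-\frac s{2\alpha}\langle\mathcal G_TW_T,W_T\rangle\Big)+\frac{s^2}{4\alpha^2}\langle\mathcal G_T\check S_0,W_T\rangle^2 .
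\end{equation}
By \eqref{res} the first factor tends to $1+\ell(s)/(2\alpha)$. Put $\chi(t)=\sqrt{2\alpha}\,e^{-\alpha t}$ and $\chi_T(t)=\chi(T-t)1_{[0,T]}(t)$. Solving $W'=2\alpha\check S-\alpha W$ gives
\[
W_T=\sqrt{2\alpha}\,\mathcal U_T\chi_T+e^{-\alpha T}\check S_0 .
\]
Now $\langle\mathcal G_T\check S_0,\mathcal U_T\chi_T\rangle=\langle(1+s\mathcal W_T)^{-1}r,\chi_T\rangle\to0$, because $(1+s\mathcal W_T)^{-1}r$ converges in $L^2(0,\infty)$ and $\chi_T\to0$ weakly. So the last term of \eqref{2by2} tends to $0$. The second factor equals $\langle(1+s\mathcal W_T)^{-1}\chi_T,\chi_T\rangle+o(1)$. After the reflection $t\mapsto T-t$ we see that it tends to $\langle(1+s\mathcal W)^{-1}\chi,\chi\rangle$.

To compute this limit we use the Wiener-Hopf factorization. Let $\mathcal Cg(t)=\int_0^tk_s(t-u)g(u)du$ on $L^2(0,\infty)$. Plancherel's theorem gives $\|e^{\mathcal C}g\|^2=\langle(1+s\mathcal W)g,g\rangle$, that is, $1+s\mathcal W=e^{\mathcal C^*}e^{\mathcal C}$. The unit vector $\chi$ is an eigenvector of $\mathcal C^*$ with eigenvalue $\int_0^\infty e^{-\alpha t}k_s(t)dt$. Hence
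\[
\langle(1+s\mathcal W)^{-1}\chi,\chi\rangle=\|e^{-\mathcal C^*}\chi\|^2=\exp\Big(-2\int_0^\infty e^{-\alpha t}k_s(t)\,dt\Big).
\]
Together with Proposition \ref{kac}, this shows that $L_T(s)-T\ell(s)\to D(s)$.
\end{proof}

For $(\theta,x)\in\C^2$ with $s=-2\theta x\in\Omega$, define
\[
\Lambda(\theta,x)=-\alpha\rho\theta-\tfrac12\ell(s),\qquad b(\theta,x)=-\kappa\theta-\tfrac12D(s),\qquad N(\theta,x)=1-\theta\,\frac{\ell(s)}s,
\]
and $N_T(\theta,x)=1-\theta R_T(s)$. By Lemma \ref{lemdet} and \eqref{kappa}, on compact sets of such pairs,
\begin{equation}\label{approx}
-\theta\kappa_T-\tfrac12L_T(s)=T\Lambda+b+O(|\theta|e^{-cT}),\qquad N_T=N+O(|\theta|e^{-cT}).
\end{equation}
When $N_T\notin(-\infty,0]$ we put $M_T(\theta,x)=e^{-\theta\kappa_T-L_T(s)/2}N_T^{-1/2}$. For real $x$, let $\Theta$ be the set of real $\theta$ with $-2\theta x>s_0$ and $N_T(\theta,x)>0$.

\begin{lemma}\label{lemlap}
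Let $x$ be real and bounded, and let $T$ be large.

(a) $\Theta$ is an open interval containing $0$. The function $M_T(\cdot,x)$ is analytic on $(\C\setminus\R)\cup\Theta$, and it equals $Ee^{\theta(Q_x-\kappa_T)}$ when $\Re\theta\in\Theta$.

(b) If $\theta$ is a bounded point of this domain, $\Im\theta\ge0$ and $u\ge0$, then
\[
|M_T(\theta+iu,x)|\le C|M_T(\theta,x)|(1+u)^{-1/2}.
\]
If $x\ge\alpha/2$, the exponent $-1/2$ can be replaced by $-2$. The same holds in the lower half plane, by conjugation.

(c) For $\theta'\in\Theta\setminus\{0\}$,
\[
\frac{\sgn\theta'}{2\pi i}\int_{\theta'+i\R}M_T(\theta,x)\frac{d\theta}\theta=\begin{cases}P(\widetilde\alpha_T\le x),&\theta'>0,\\ P(\widetilde\alpha_T\ge x),&\theta'<0.\end{cases}
\]
\end{lemma}

\begin{proof}
By the spectral theorem, $\theta R_T(-2\theta x)$ is an integral of the functions $\theta/(1-2x\lambda\theta)$ against a positive measure in $\lambda$. So it is increasing in real $\theta$, and nonreal for nonreal $\theta$. This gives the claims on $\Theta$ and on analyticity. Next, $\det(1-\theta B_{T,x})=e^{L_T(s)}N_T$ does not vanish on $\Theta$, so every $1-\theta\nu_j$ is positive there. By analytic continuation from $\theta=0$,
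\begin{equation}\label{prod}
M_T(\theta,x)=e^{-\theta\kappa_T}\prod_j(1-\theta\nu_j)^{-1/2}
\end{equation}
on the whole domain. With \eqref{Q} this proves (a).

Each factor in \eqref{prod} has nonincreasing modulus as $\Im\theta\ge0$ grows. A factor with $c\le|\nu_j|\le C$ gains $C(1+u)^{-1/2}$. So for (b) we need one such eigenvalue in general, and four when $x\ge\alpha/2$. All $|\nu_j|$ are bounded, by Lemma \ref{lemop}. The operators $A_T$ increase, have bounded norm, and have trace tending to infinity. Hence $A_T$ has four eigenvalues at least $c$ for large $T$. If $x\ge\alpha/2$ then $B_{T,x}\ge\alpha A_T$, which gives the four eigenvalues. In general, test $B_{T,x}$ on $X_T$, and on a vector orthogonal to $X_T$ in the span of the top two eigenvectors of $A_T$. This gives $\|B_{T,x}\|\ge\max(EX_T^2-C|x|,\,c|x|)$, which is bounded below.

Part (c) is Laplace inversion combined with \eqref{event}. The integral converges absolutely by (b), and $Q_x$ has no atoms.
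\end{proof}

We can now describe the tails. For $x\in\R$ define $s_x\ge s_*$ by
\[
\ell'(s_x)=\frac{\alpha\rho}x\quad(x\ge x_*),\qquad \ell(s_x)=-2x\quad(x\le x_*).
\]
Let $\theta_x=-s_x/(2x)$, with $\theta_0=1/\rho$. Thus $\theta_x$ is the saddle point of $\Lambda(\cdot,x)$ if $x\ge x_*$, and the zero of $N(\cdot,x)$ if $x\le x_*$. It has the sign of $\alpha-x$. Put
\[
J(x)=-\Lambda(\theta_x,x),\qquad n_x=N(\theta_x,x),\qquad w_x=\ell'(s_x)=-\partial_\theta N(\theta_x,x),
\]
\[
p_x=\alpha\rho-xw_x=-\partial_\theta\Lambda(\theta_x,x),\qquad v_x=-2x^2\ell''(s_x)=\partial^2_\theta\Lambda(\theta_x,x).
\]
All five functions are continuous and nonnegative, and $w_x>0$. Moreover $p_x>0$ exactly when $x<x_*$, $n_x>0$ exactly when $x>x_*$, and $v_x>0$ exactly when $x\ne0$. By convexity of $\Lambda(\cdot,x)$, we have $J(x)>0$ for $x\ne\alpha$. Let $\Pi_T(x)=P(\widetilde\alpha_T\le x)$ for $x<\alpha$, and $\Pi_T(x)=P(\widetilde\alpha_T\ge x)$ for $x>\alpha$.

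\begin{theorem}\label{tail}
Let $H\in(0,1)$, $\alpha>0$ and $x_0>0$. As $T\to\infty$, uniformly in $x\in[-x_0,x_0]\setminus\{\alpha\}$,
\[
\Pi_T(x)=\overline\Phi\big(\sqrt{2TJ(x)}\big)\,\Xi_T(x)\,\Big(1+O\Big(\frac1{\sqrt T}\Big)\Big),
\]
where, with $\zeta=Tp_x+\sqrt{Tv_x}\,Z$,
\[
\Xi_T(x)=\frac{2\sqrt{TJ(x)}\;e^{b(\theta_x,x)}}{|\theta_x|\sqrt{w_x}}\;E\big[\zeta^{-1/2}e^{-n_x\zeta/w_x}1_{\{\zeta>0\}}\big].
\]
\end{theorem}

\begin{proof}
We drop $x$ from the notation and write $\theta$ for $\theta_x$. By continuity, $w$, $p+v$ and $n+|\theta|$ are bounded below.

\emph{Step 1: local estimates.} Let $\mathcal V$ be the contour $\{te^{\pm3\pi i/8}:t\ge0\}$, oriented upwards, and let $\mathcal V_\delta$ be its part with $t\le\delta$. For $h\in\mathcal V$ we have $\Re h\ge c|h|$, $\Re h^2\le-c|h|^2$, and $|y\pm h|\ge c(|y|+|h|)$ for all real $y$. Fix $\delta$ small. For $h\in\mathcal V_\delta$, Taylor's formula gives
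\begin{equation}\label{taylor}
\Lambda(\theta+h)+J=-ph+\tfrac12vh^2+O(|h|^3),\qquad N(\theta+h)=(n-wh)(1+O(|h|)).
\end{equation}
Since $p+v\ge c$, both $\Lambda(\theta+h)+J$ and $-ph+\frac12vh^2$ have real part at most $-c(p|h|+|h|^2)$.

\emph{Step 2: the contour.} Let $\theta'=(1-1/T)\theta$. If $\theta<0$ then $N(\theta')\ge1$. If $\theta>0$ then $N(\theta')\ge n+c\theta/T$. In both cases $N(\theta')\ge c/T$, so $\theta'\in\Theta$ by \eqref{approx}. In Lemma \ref{lemlap}(c), deform the line into the two segments from $\theta'$ to the corners $\theta+\delta e^{\pm3\pi i/8}$, continued by vertical half lines.

A point $\vartheta$ of the segments lies within $C/T$ of $\theta+\mathcal V_\delta$, so $|e^{T\Lambda(\vartheta)}|\le Ce^{-TJ}$. Also
\[
N(\vartheta)=N(\theta')-\big(w+O(\delta+1/T)\big)(\vartheta-\theta'),
\]
and the direction of $\vartheta-\theta'$ stays away from the real axis. Hence $|N(\vartheta)|\ge cN(\theta')\ge c/T$. By \eqref{approx}, on the segments,
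\[
M_T(\vartheta)=e^{T\Lambda(\vartheta)+b(\vartheta)}N(\vartheta)^{-1/2}\big(1+O(T|\vartheta|e^{-cT})\big).
\]
At the corners $|M_T|\le Ce^{-TJ-cT}$, by Step 1. By Lemma \ref{lemlap}(b), the half lines contribute $O(e^{-TJ-cT})$, and so does the error term on the segments. In the remaining integral we move the vertex from $\theta'$ to $\theta$. This is allowed because $0$ is not between these points, $N$ is positive strictly between them, and a singularity at $\theta$ has order at most $\frac12$. We obtain
\begin{equation}\label{wedge}
e^{TJ}\Pi_T=\frac{\sgn\theta}{2\pi i}\int_{\mathcal V_\delta}\frac{e^{T(\Lambda(\theta+h)+J)+b(\theta+h)}}{(\theta+h)\sqrt{N(\theta+h)}}\,dh+O(e^{-cT}).
\end{equation}

\emph{Step 3: size of the errors.} Put
\[
\omega=\frac1{\sqrt T+Tp}\le\frac1{\sqrt T},\qquad \mathcal E=\frac\omega{(|\theta|+\omega)\sqrt{n+\omega}}\ge\frac cT .
\]
We have $T(pt+t^2)\ge t/\omega-1$. So using \eqref{taylor} in \eqref{wedge}, or changing the integrand by any factor $1+O(|h|)$, costs at most
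\[
C\int_0^\infty\frac{(t+Tt^3)\,e^{-ct/\omega}}{(|\theta|+t)\sqrt{n+t}}\,dt\le C\omega\,\mathcal E .
\]
For the last inequality, bound the denominator below by $(|\theta|+\omega)\sqrt{n+\omega}\,\min(1,t/\omega)^{3/2}$ and use $T\omega^2\le1$. Once the exponent is quadratic, passing from $\mathcal V_\delta$ to $\mathcal V$ costs $O(e^{-cT})$. It remains to evaluate the main term and check that it is at least $c\,\mathcal E$.

\emph{Step 4: the case $x\ge(x_*+\alpha)/2$.} Here $p=0$, and $n,v\ge c$. We may replace $n-wh$ by $n$. Let $y=|\theta|\sqrt{Tv}$ and $\Psi(y)=e^{y^2/2}\overline\Phi(y)$. Turning $\mathcal V$ onto the imaginary axis, we find that the main term is
\[
\frac{e^{b(\theta)}}{\sqrt n}\,\frac{\sgn\theta}{2\pi i}\int_{\mathcal V}\frac{e^{Tvh^2/2}}{\theta+h}\,dh=\frac{e^{b(\theta)}}{\sqrt n}\,\Psi(y)\asymp\frac1{1+y}\asymp\mathcal E .
\]
The expectation in $\Xi_T$ equals $\sqrt{w/(2Tvn)}\,(1+O(1/T))$. So, with $y'=\sqrt{2TJ}$,
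\begin{equation}\label{Xi}
\Xi_T=\frac{y'}y\,\frac{e^{b(\theta)}}{\sqrt n}\,\big(1+O(1/T)\big).
\end{equation}
Taylor's formula for $\Lambda(0)-\Lambda(\theta)$ shows that $\log(y'/y)=O(|\theta|)$. The expansion of Mills' ratio shows that the derivative of $\log(y\Psi(y))$ with respect to $\log y$ is $O(1/(1+y^2))$. Hence
\[
\log\frac{y'\Psi(y')}{y\Psi(y)}=O\Big(\frac{|\theta|}{1+T\theta^2}\Big)=O\Big(\frac1{\sqrt T}\Big).
\]
Since $\overline\Phi(y')=e^{-TJ}\Psi(y')$, the theorem follows in this case.

\emph{Step 5: the case $x\le(x_*+\alpha)/2$.} Here $\theta,J\ge c$, and we may replace $\theta+h$ by $\theta$. The main term is
\[
\frac{e^{b(\theta)}}\theta\,\frac1{2\pi i}\int_{\mathcal V}\frac{e^{T(-ph+vh^2/2)}}{\sqrt{n-wh}}\,dh=\frac{e^{b(\theta)}}{\theta\sqrt{\pi w}}\,E\big[\zeta^{-1/2}e^{-n\zeta/w}1_{\{\zeta>0\}}\big].
\]
To see this when $v>0$, move $\mathcal V$ to the line $\Re h=-1$ and insert
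\[
(n-wh)^{-1/2}=(\pi w)^{-1/2}\int_0^\infty t^{-1/2}e^{-(n/w-h)t}dt .
\]
Then use Laplace inversion, noting that the numerator is $Ee^{-h\zeta}$. The case $v=0$ follows by continuity, since then $p>0$.

If $n=0$, then $0<\zeta\le C/\omega$ with probability at least $c$, so the expectation is at least $c\sqrt\omega$. If $n>0$, then $p=0$ and $v\ge c$, so the density of $\zeta$ is at least $c\omega$ on $[0,1/\omega]$. Integrating over $[0,1/(n+\omega)]$ gives the lower bound $c\omega/\sqrt{n+\omega}$. In both cases the main term is at least $c\,\mathcal E$. We conclude with $2\sqrt{\pi TJ}\;\overline\Phi(\sqrt{2TJ})=e^{-TJ}(1+O(1/T))$.
\end{proof}

For fixed $x\ne x_*$ the factor $\Xi_T(x)$ has a finite positive limit, while $\Xi_T(x_*)$ is a constant multiple of $T^{1/4}$. Near $\alpha$ we have $2J(x)=\sigma^{-2}(x-\alpha)^2+O(|x-\alpha|^3)$, and \eqref{Xi} gives $\Xi_T(x)=1+O(|x-\alpha|+1/T)$. So Theorem \ref{tail} contains the Cram\'er type estimate
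\[
\log\frac{P(\pm F_T>z)}{P(Z>z)}=O\Big(\frac{1+z^3}{\sqrt T}\Big),\qquad0\le z\le c\sqrt T .
\]
When $H=\frac12$ one finds $\ell(s)=\sqrt{\alpha^2+s}-\alpha$ and $x_*=\alpha/3$. Then $J(x)=(x-\alpha)^2/(4x)$ for $x\ge x_*$ and $J(x)=\alpha-2x$ for $x\le x_*$, in agreement with \cite{BR,BCS}.

We turn to the Edgeworth expansion. The function $\Lambda_1=b-\frac12\log N$ is analytic near $(0,\alpha)$ and vanishes when $\theta=0$. Also $\partial_x\Lambda=\theta\,\ell'(-2\theta x)$ and
\begin{equation}\label{Lam}
\Lambda(\theta,x)=\rho(x-\alpha)\theta+\mu_2x^2\theta^2+\tfrac43\mu_3x^3\theta^3+O(\theta^4).
\end{equation}
For real $z,u$ and small complex $\varepsilon$, substitute
\begin{equation}\label{sub}
\theta=\frac{\varepsilon(z+iu)}{\rho\sigma},\qquad x=\alpha-\sigma\varepsilon z .
\end{equation}
The quadratic part of $\Lambda$ at $(0,\alpha)$ becomes $-\varepsilon^2(z^2+u^2)/2$. Therefore
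\[
G(\varepsilon,z,u)=\exp\Big(\frac\Lambda{\varepsilon^2}+\frac{z^2+u^2}2+\Lambda_1\Big)\,\frac{\partial_x\Lambda+\varepsilon^2\partial_x\Lambda_1}{\rho\,\theta}=\sum_{k\ge0}\varepsilon^kG_k(z,u)
\]
is analytic at $\varepsilon=0$. Here $G_0=1$, and $G_k$ is a polynomial of degree at most $3k$ with $\overline{G_k(z,u)}=G_k(z,-u)$. We define the real polynomials $q_k$ and the Edgeworth densities by
\[
q_k(z)=E\,G_k(z,Z),\qquad\varphi_{m,T}(z)=\varphi(z)\sum_{k=0}^mT^{-k/2}q_k(z).
\]
Since $EQ_\alpha=\kappa_T$, the linear part of $\Lambda_1$ at $(0,\alpha)$ vanishes. So \eqref{Lam} gives, with $\eta=\frac43\mu_3(2\mu_2)^{-3/2}$,
\[
G_1=\eta(z+iu)^3-\frac\sigma\alpha z(z+iu)^2+\frac\sigma\alpha(z+iu),\qquad q_1(z)=\eta(z^3-3z)-\frac\sigma\alpha(z^3-2z).
\]
Let $\Delta_m^{TV}(T)$ be the supremum of $|P(F_T\in B)-\int_B\varphi_{m,T}|$ over Borel sets $B$, and let $\Delta_m^{Kol}(T)$ be the supremum over the sets $(-\infty,z]$. The following theorem is the main result of the paper.

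\begin{theorem}\label{main}
Let $H\in(0,1)$ and $\alpha>0$.

(i) For all integers $m\ge0$ and all $T\ge1$,
\[
\Delta_m^{TV}(T)\le\Big(\frac{C(m+1)}T\Big)^{\frac{m+1}2}.
\]
In particular, there is $c_0>0$ such that $\Delta^{TV}_{\lfloor c_0T\rfloor}(T)\le e^{-c_0T/2}$ for large $T$.

(ii) For each $\tau\ge1$ there is $C_\tau\ge1$ such that $\Delta_m^{Kol}(T)\ge e^{-C_\tau T}$ whenever $T\ge C_\tau$ and $m+1\le\tau T$. Consequently, for every $m\ge0$,
\[
\sup_{T\ge1}\;T^{\frac{m+1}2}\Delta_m^{Kol}(T)\ge\big(c(m+1)\big)^{\frac{m+1}2}.
\]

(iii) If $\mu_1\mu_3\ne3\mu_2^2$, then $\Delta_m^{Kol}(T)\to\infty$ as $m\to\infty$ for each $T\ge 1$, and for large $T$
\[
e^{-CT}\le\inf_m\Delta_m^{Kol}(T)\le\inf_m\Delta_m^{TV}(T)\le e^{-cT}.
\]
\end{theorem}

\begin{proof}
Write $j=m+1$ and $\xi=\sqrt{1+z^2+u^2}$.

\emph{Step 1: Cauchy estimates.} Fix a small $\delta\in(0,1)$. For complex $|\varepsilon|\le2\delta/\xi$, the point \eqref{sub} is within $C\delta$ of $(0,\alpha)$, and
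\begin{equation}\label{cubic}
\Big|\frac\Lambda{\varepsilon^2}+\frac{z^2+u^2}2\Big|\le C|\varepsilon|\xi^3\le\frac{\xi^2}4 .
\end{equation}
So $|G|\le Ce^{\xi^2/4}$ on this disc, and
\begin{equation}\label{Gk}
|G_k(z,u)|\le C\Big(\frac\xi{2\delta}\Big)^ke^{\xi^2/4}\qquad(k\ge0).
\end{equation}
From now on $\varepsilon=T^{-1/2}$ and $T\ge T_0$, with $T_0$ large. Let $\mathcal Q$ be the square $|z|,|u|\le\delta\sqrt T/2$. On $\mathcal Q$ we have $\varepsilon\xi\le\delta$, and we sum \eqref{Gk} over $k\ge j$. Off $\mathcal Q$ we have $\varepsilon\xi\ge\delta/2$, and we sum over $k<j$. This gives, on all of $\R^2$,
\[
\Big|1_{\mathcal Q}\,G-\sum_{k=0}^m\varepsilon^kG_k\Big|\le C\Big(\frac{2\varepsilon\xi}\delta\Big)^je^{\xi^2/4}.
\]
Put $\widetilde\varphi_T(z)=\varphi(z)\int_\R1_{\mathcal Q}\,G(\varepsilon,z,u)\varphi(u)\,du$. Since $\xi^je^{-\xi^2/8}\le(4j)^{j/2}$, we get
\begin{equation}\label{point}
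|\widetilde\varphi_T(z)-\varphi_{m,T}(z)|\le C\Big(\frac{16j}{\delta^2T}\Big)^{j/2}e^{-z^2/8},\qquad z\in\R .
\end{equation}

\emph{Step 2: the density of $F_T$.} By \eqref{approx}, on a fixed complex neighbourhood of $(0,\alpha)$,
\[
M_T=\exp(T\Lambda+\Lambda_1+\mathcal R_T),\qquad\mathcal R_T=O(|\theta|e^{-cT}).
\]
Cauchy's formula gives the same bound for $\partial_x\mathcal R_T$ on a smaller neighbourhood. With \eqref{sub} and \eqref{cubic} it follows that, on $\mathcal Q$,
\begin{equation}\label{inQ}
|M_T|\le Ce^{-\xi^2/4},\qquad\frac{\varepsilon^2\,\partial_xM_T}{\rho\,\theta}=e^{-(z^2+u^2)/2}\,G+O(e^{-cT}).
\end{equation}
Now let $x$ be real and near $\alpha$, let $\Re\theta$ be small, and let $\Im\theta$ be arbitrary. Then $|1-\theta\nu|\ge\frac12$ for every eigenvalue $\nu$ of $B_{T,x}$, and \eqref{prod} gives
\begin{equation}\label{der}
\frac{\partial_xM_T}\theta=M_T\,\Tr\big(A_T(1-\theta B_{T,x})^{-1}\big),\qquad\Big|\frac{\partial_xM_T}\theta\Big|\le CT|M_T| .
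\end{equation}
By Lemma \ref{lemlap}(b) with exponent $-2$, we may differentiate Lemma \ref{lemlap}(c) in $x$. The new integrand has no pole at $\theta=0$, so we may shift the line to $\Re\theta=\varepsilon z/(\rho\sigma)$. Hence on $|z|\le\delta\sqrt T/2$ the variable $F_T$ has the density
\[
\varphi_T(z)=\frac1{2\pi}\int_\R\frac{\varepsilon^2\,\partial_xM_T}{\rho\,\theta}\,du .
\]
On the boundary of $\mathcal Q$ we have $|M_T|\le Ce^{-cT}$, by \eqref{inQ}. By \eqref{der} and Lemma \ref{lemlap}(b), the range $|u|>\delta\sqrt T/2$ contributes $O(e^{-cT})$. So \eqref{inQ} yields
\begin{equation}\label{dens}
\varphi_T(z)=\widetilde\varphi_T(z)+O(e^{-cT}),\qquad|z|\le\delta\sqrt T/2 .
\end{equation}
Finally apply Markov's inequality to $e^{\theta(Q_x-\kappa_T)}$ at $(z,u)=(\pm\delta\sqrt T/2,0)$. With \eqref{event} and \eqref{inQ} this gives $P(|F_T|>\delta\sqrt T/2)\le Ce^{-cT}$.

\emph{Step 3: proof of (i).} The last bound, \eqref{point} and \eqref{dens} show that
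\[
\Delta_m^{TV}(T)\le(Cj/T)^{j/2}+Ce^{-cT},\qquad T\ge T_0 .
\]
Since $T^{j/2}e^{-cT}\le(j/(2c))^{j/2}$, the second term can be absorbed in the first. For $1\le T\le T_0$, \eqref{Gk} gives $\int|\varphi_{m,T}|\le(Cj)^{j/2}$, and it suffices to enlarge $C$. The exponential bound follows with $c_0=1/(2eC)$. Taking $B=\R$ and letting $T\to\infty$, we also see that $\int q_k\varphi=0$ for $k\ge1$. So $\Delta_m^{Kol}$ can equally be computed from right tails.

\emph{Step 4: proof of (ii).} We show that the true right tail is heavier than that of the expansion. Let $j\le\tau T$ and $y\ge1$. The function $\widetilde\varphi_T$ vanishes for $z\ge y\sqrt T$, so \eqref{point} gives
\[
\int_{y\sqrt T}^\infty|\varphi_{m,T}(z)|\,dz\le Ce^{(\tau'-y^2/8)T},\qquad\tau'=\frac\tau2\log\frac{16\tau}{\delta^2}.
\]
Since $f(\lambda)\ge c(1+|\lambda|)^{-1-2H}$, we have $\ell(s)\ge cs^{1/(1+2H)}$ for large $s$. Hence $s_x\le C|x|^{1+2H}$ as $x\to-\infty$, and
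\[
J(x)=|x|+\frac{\alpha\rho s_x}{2|x|}\le C(|x|+|x|^{2H})=o(x^2).
\]
So we can fix $y$ such that $x=\alpha-\sigma y$ is negative and $J(x)+\tau'+1\le y^2/8$. By Theorem \ref{tail},
\[
P(F_T\ge y\sqrt T)=\Pi_T(x)\ge cT^{-1/2}e^{-TJ(x)} .
\]
For large $T$ this is more than twice the integral above, uniformly in $m$. This proves the first claim. For the second, take $\tau=1$ and $T=C_1j$.

\emph{Step 5: proof of (iii).} The hypothesis says that $\eta_0=\eta-\sigma/\alpha$ is not zero. The homogeneous part of degree $3m$ of $G_m$ is $1/m!$ times the $m$th power of the cubic part of $G_1$. So $q_m$ has leading term $\eta_0^mz^{3m}/m!$. For $m\ge1$, it follows that $\int_z^\infty(\varphi_{m,T}-\varphi)$ is $\varphi(z)$ times a polynomial of degree $3m-1$ with leading coefficient $\eta_0^mT^{-m/2}/m!$.

By Chebyshev's theorem, a monic polynomial of degree $d$ reaches modulus $2(\sqrt m/2)^d$ somewhere on $[-\sqrt m,\sqrt m]$. Using $m!\le m^m$ and $|P(F_T>z)-P(Z>z)|\le1$, we obtain
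\[
\Delta_m^{Kol}(T)\ge(cm/T)^{m/2}-1 .
\]
This tends to infinity with $m$, and it is at least $1$ when $m\ge4T/c$. Smaller values of $m$ are covered by (ii), and the upper bound is in (i).
\end{proof}

The ratio $\mu_1\mu_3/\mu_2^2$ is real analytic in $\alpha$ and tends to $3/2$ as $\alpha\downarrow0$. So for each $H$ the hypothesis of (iii) excludes at most a discrete set of values of $\alpha$. We do not know whether (iii) holds at those values. Parts (i) and (ii) have no such restriction.

\begin{thebibliography}{99}
\bibitem{AM} E. Azmoodeh, J. I. Morlanes, Drift parameter estimation for fractional Ornstein-Uhlenbeck process of the second kind, \emph{Statistics} 49 (2015), 1--18.
\bibitem{BBE} M. F. Balde, R. Belfadli, K. Es-Sebaiy, Berry-Ess\'een bound for drift estimation of fractional Ornstein Uhlenbeck process of second kind, arXiv:2005.08397.
\bibitem{BBE2} M. F. Balde, R. Belfadli, K. Es-Sebaiy, Kolmogorov bounds in the CLT of the LSE for Gaussian Ornstein Uhlenbeck processes, \emph{Stoch. Dyn.} 23 (2023).
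\bibitem{BCS} B. Bercu, L. Coutin, N. Savy, Sharp large deviations for the fractional Ornstein-Uhlenbeck process, arXiv:0810.4491.
\bibitem{BGL} B. Bercu, F. Gamboa, M. Lavielle, Sharp large deviations for Gaussian quadratic forms with applications, \emph{ESAIM Probab. Stat.} 4 (2000), 1--24.
\bibitem{BR} B. Bercu, A. Rouault, Sharp large deviations for the Ornstein-Uhlenbeck process, \emph{Theory Probab. Appl.} 46 (2002), 1--19.
\bibitem{Ble} N. Bleistein, Uniform asymptotic expansions of integrals with stationary point near algebraic singularity, \emph{Comm. Pure Appl. Math.} 19 (1966), 353--370.
\bibitem{Dan} H. E. Daniels, The approximate distribution of serial correlation coefficients, \emph{Biometrika} 43 (1956), 169--185.
\bibitem{DEKN} S. Douissi, K. Es-Sebaiy, G. Kerchev, I. Nourdin, Berry-Esseen bounds of second moment estimators for Gaussian processes observed at high frequency, \emph{Electron. J. Stat.} 16 (2022), 636--670.
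\bibitem{E} K. Es-Sebaiy, A quantitative CLT on a finite sum of Wiener chaoses and applications to ratios of Gaussian functionals, arXiv:2412.16991.
\bibitem{EC} K. Es-Sebaiy, Y. Chen, New Berry-Esseen bounds for parameter estimation of Gaussian processes observed at high frequency, arXiv:2603.05163.
\bibitem{HN} Y. Hu, D. Nualart, Parameter estimation for fractional Ornstein-Uhlenbeck processes, \emph{Statist. Probab. Lett.} 80 (2010), 1030--1038.
\bibitem{JZ} H. Jiang, J. Zhou, An exponential nonuniform Berry-Esseen bound for the fractional Ornstein-Uhlenbeck process, \emph{J. Theoret. Probab.} 36 (2023).
\bibitem{KS} T. Kaarakka, P. Salminen, On fractional Ornstein-Uhlenbeck processes, \emph{Commun. Stoch. Anal.} 5 (2011), 121--133.
\bibitem{Kac} M. Kac, Toeplitz matrices, translation kernels and a related problem in probability theory, \emph{Duke Math. J.} 21 (1954), 501--509.
\bibitem{KP} Y. T. Kim, H. S. Park, Optimal Berry-Esseen bound for statistical estimations and its application to SPDE, \emph{J. Multivariate Anal.} 155 (2017), 284--304.
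\bibitem{LR} R. Lugannani, S. Rice, Saddle point approximation for the distribution of the sum of independent random variables, \emph{Adv. Appl. Probab.} 12 (1980), 475--490.
\bibitem{Man} P. Mansanarez, Edgeworth expansion on sums of Wiener chaos, arXiv:2611.19528.
\bibitem{MPS} P. Mansanarez, G. Poly, Y. Swan, Edgeworth expansion on Wiener chaos, arXiv:2510.14002.
\bibitem{TY} C. A. Tudor, N. Yoshida, Asymptotic expansion of the drift estimator for the fractional Ornstein-Uhlenbeck process, arXiv:2403.00967.
\end{thebibliography}
\end{document}
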